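# Bandits with mediator feedback: measuring a policy set via the entropy of its mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit problem with mediator feedback, each policy is a known distribution over outcomes, and all policies share one loss function on those outcomes. Existing regret bounds grow with the number of policies or outcomes, and are known to be nearly tight only for particular families. We show that, against an adaptive adversary, the difficulty of every policy set is governed by the metric entropy $H$ of its *convex hull* in total variation. The number of rounds needed to reach average regret $\varepsilon$ lies between $H$ and $H/\varepsilon^2$, up to logarithmic factors in the bound and in the scale at which $H$ is measured. Both ends are attained, and the sets of policies and outcomes may be infinite. In particular, policies spanning $d$ dimensions admit regret $\tilde O(\sqrt{dT})$, however many there are. For oblivious or i.i.d. losses, order $\sqrt H$ rounds are always needed at fixed accuracy, and we construct policy sets for which $\tilde O(H^{2/3})$ rounds suffice. Adaptive adversaries are therefore polynomially stronger than oblivious ones in this model.

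**Keywords:** Mediator feedback, bandits with expert advice, metric entropy, adaptive adversaries, Thompson sampling

## 1 Introduction

In many sequential problems, a decision affects the loss only through an intermediate outcome that the learner observes. A control policy produces a trajectory (Metelli et al., 2021), an intervention sets the parents of a reward variable (Lattimore et al., 2016), and an expert recommends a distribution over arms (Auer et al., 2002). When two policies produce overlapping outcomes, playing one also gives information about the other.

The usual regret bounds for such problems multiply a measure of overlap by the logarithm of the number of policies. For combinatorial or continuous policy sets, that logarithm behaves like a dimension. The resulting bound on the number of rounds can then be as large as the square of the true value.

Eldowa et al. (2023, 2024) set out to determine how the optimal regret depends on the structure of the policy set, and obtained nearly matching bounds for several families. We study this problem with no restriction on the size of the set: *which property of a policy set determines how long it takes to learn?*

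### 1.1 Problem setup

Let $\mathcal X$ be a finite or countable set of outcomes, and let $\Theta$ be a known, nonempty set of probability distributions on $\mathcal X$. In round $t$, an adversary chooses $\ell_t\in[0,1]^{\mathcal X}$ while the learner chooses $\vartheta_t\in\Theta$. Both may randomize. The learner then observes an outcome $X_t\sim\vartheta_t$ and its loss $\ell_t(X_t)$. An *adaptive* adversary may use everything that happened in earlier rounds. The minimax regret is

$$
R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sup_{\theta\in\Theta}\sum_{t=1}^T\langle\vartheta_t-\theta,\ell_t\rangle\Big].
$$

We write $R_T^{\rm obl}$ when the loss sequence is fixed in advance, which is the model of Eldowa et al. We write $R_T^{\rm iid}$ when the losses are i.i.d. and the supremum over $\theta$ is outside the expectation. Thus $R_T^{\rm iid}\le R_T^{\rm obl}\le R_T$. The *learning time* is

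$$
T_\varepsilon=\min\{T\ge1:R_T\le\varepsilon T\},
$$

and $T_\varepsilon^{\rm obl}$ and $T_\varepsilon^{\rm iid}$ are defined likewise.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Inequalities, absolute values and positive parts of vectors are coordinatewise. The learner's history is $F_t=(\vartheta_s,X_s,\ell_s(X_s))_{s\le t}$, and $\mathbb E_t=\mathbb E[\,\cdot\mid F_{t-1}]$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

**Definition 1.** The *mixture entropy* $H(\varepsilon)$ is the logarithm of the largest number of points in $\operatorname{conv}\Theta$ whose pairwise $\ell_1$ distances exceed $\varepsilon$.

### 1.2 Related work

**Fixed expert advice.** With $N$ policies and $K$ outcomes, EXP4 has regret $O(\sqrt{KT\log N})$ (Auer et al., 2002). McMahan and Streeter (2009) replace $K$ by the mass $S=\sum_x\max_\theta\theta(x)$ of the pointwise envelope of the policies. The closest work to ours is that of Eldowa et al. (2023, 2024). They replace $S$ by a chi-squared capacity, give another bound in terms of $K$ and an information radius, and prove lower bounds for specific families. Cesa-Bianchi et al. (2024) sharpen the logarithmic factor. Each of these upper bounds involves $N$ or $K$.

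**Causal and linear bandits.** The same feedback arises in causal bandits with known marginals (Bilodeau et al., 2022; Liu et al., 2024), where best-of-both-worlds guarantees have also been studied (arXiv:2612.48989). If the policies span $d$ dimensions, a linear bandit algorithm gives regret $O(\sqrt{dT\log N})$, or $O(d\sqrt{T\log T})$ for infinite sets (Bubeck et al., 2012).

**General complexity measures.** The decision-estimation coefficient gives upper and lower bounds for a broad class of adversarial problems (Foster et al., 2022). The gap between them includes the logarithm of the number of decisions, which is the factor we wish to remove.

**Information-theoretic analyses.** We use the analysis of Thompson sampling by Russo and Van Roy (2016) and its transfer to adversarial problems by minimax duality (Bubeck et al., 2015). Compressing the optimal action is due to Dong and Van Roy (2018). Russo and Zou (2016) control selection bias by mutual information, and Asadi et al. (2018) chain such bounds. Our trade-off between the height of a layer and its information resembles the entropy estimates of Bourgain et al. (1989) for subspaces of $L_1$.

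**Oblivious and adaptive adversaries.** The two are equally strong under full information (Cesa-Bianchi and Lugosi, 2006, Chapter 4). For $K$-armed bandits, their minimax regrets differ by at most a factor of order $\sqrt{\log K}$ (Audibert and Bubeck, 2010). Our separation uses the fact that a Euclidean norm is easier to estimate than a vector (see Kong and Valiant, 2018). Maiti et al. (2026) use this fact, with a union of balls, to separate adaptive from nonadaptive *sampling* in best-arm identification.

### 1.3 Our approach

We split the best policy into layers, so that layers with a large envelope carry little information. The layers come from quantizing a mixture of the best policy with independent copies of itself. Together with a lower bound that hides a mixture from the learner, this gives three results.

- **A characterization for every policy set.** Against adaptive adversaries, the learning time is linear in the mixture entropy, up to a factor $\varepsilon^{-2}$ and logarithmic terms.
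- **Regret without a count of policies or outcomes.** The upper bound involves neither $N$ nor $K$. For policy sets of dimension $d$, it improves $\tilde O(d\sqrt T)$ to $\tilde O(\sqrt{dT})$.
- **A polynomial separation between adversaries.** Oblivious and i.i.d. losses can reduce the learning time polynomially, but by at most a square root at fixed accuracy, up to the same logarithmic terms.

## 2 Layered Analysis of Thompson Sampling

Section 2.1 gives an example in which the layers are visible. Section 2.2 bounds the regret due to one layer, and Section 2.3 constructs layers for an arbitrary policy set. The lemmas are proved in Appendix B.1.

### 2.1 A Structured Policy Set with Known Layers

Take $d$ single outcomes and $d$ pairs of outcomes. A policy puts mass $1/2$ on one single outcome and mass $1/(2d)$ on one member of each pair. Here $S=d/2+1$ and $N=d2^d$, so $\sqrt{ST\log N}$ is of order $d\sqrt T$.

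The two large factors come from different halves of the policy. The first half has envelope mass $d/2$ but is described by $\log d$ nats. The second needs $d\log2$ nats but has envelope mass $1$. Charging the halves separately gives order $\sqrt{dT\log d}$. The general argument has the same two ingredients:

- Bound the regret due to a layer using its own envelope and its own information.
- Find layers for which the product of these two quantities is always small.

### 2.2 Thompson sampling and envelopes

After a discretization described in Appendix B, the policies, outcomes and loss values are finite. By the minimax theorem, it then suffices to respond to a known distribution over deterministic adversaries. Let $\theta^*$ be the best policy in hindsight, with ties broken in a fixed order. Since the adversary is adaptive, the law of $\theta^*$ depends on the learner. Thompson sampling can nevertheless be defined consistently.

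**Lemma 2.1.** *For every distribution over adversaries in the finite game, there is a learner under which $\vartheta_t$ and $\theta^*$ have the same conditional law given $F_{t-1}$, for every $t$. Its expected regret is*

$$
\mathbb E\sum_{t=1}^T\langle\theta^*,g_t\rangle,\qquad g_t:=\mathbb E_t\ell_t-\ell_t\in[-1,1]^{\mathcal X}. \tag{2.1}
$$

This expression is linear in $\theta^*$, so it can be bounded one layer at a time.

**Lemma 2.2.** *Under this learner, let $u$ and $z$ be finitely valued random vectors generated from $\theta^*$ using randomness independent of the game. Suppose that $|u|\le\theta^*$, that $|z|\le M$ for a deterministic vector $M$, and that $\mathbb E\|u-z\|\le\delta$. Then*

$$
\mathbb E\sum_{t=1}^T\langle u,g_t\rangle\le3\delta T+4\sqrt{2\|M\|\,I(\theta^*;z)\,T}.
$$

### 2.3 Layers for a General Policy Set

Fix $\varepsilon\in(0,1]$. A maximal separated set gives a quantizer $q$ on $\operatorname{conv}\Theta$ that takes at most $e^{H(\varepsilon)}$ values and satisfies $\|q(p)-p\|\le\varepsilon$. Let $\theta$ be a finitely valued random policy, and let $L\ge1$ be an integer.

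**Step I: Quantizing a Pool of Policies.** Draw independent copies $\theta_2,\dots,\theta_L$ of $\theta$, and set

$$
Y=L\,q\Big(\frac{\theta+\theta_2+\dots+\theta_L}{L}\Big). \tag{2.2}
$$

**Step II: Recovering the Large Coordinates.** Repeat Step I $r$ times with the same $\theta$ and fresh copies. Let $\hat\theta$ be the coordinatewise median of the results. This is the decoding rule of a count-median sketch (Cormode and Muthukrishnan, 2005).

**Lemma 2.3.** *Let $r=2n+1$ with $2^n\ge2L/\varepsilon$. There is a deterministic vector $m\ge0$ such that*

$$
\|m\|\le64L,\qquad I(\theta;\hat\theta)\le\frac{rH(\varepsilon)}L,\qquad \mathbb E\big\|(|\hat\theta-\theta|-m)_+\big\|\le257\varepsilon.
$$

The product of the first two bounds does not depend on $L$. Our layers are, after clipping, the differences between the approximations for $L=1,2,4,\dots$. They are used only in the analysis.

### 2.4 Role of $\operatorname{conv}\Theta$

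Replacing $\Theta$ by its convex hull does not change the loss of the best policy, but it can greatly increase the entropy. For the $K$-armed bandit, $\Theta$ has entropy $\log K$, while its hull has entropy of order $K$.

The hull enters both bounds. In the upper bound, the average in (2.2) lies in the hull, so its $L$ members share one description. In the lower bound, the adversary hides a point of the hull and rewards the outcomes on which that point exceeds its posterior mean. By recentering the rewards after every observation, it keeps the learner's expected loss at $1/2$. This recentering is the step that uses adaptivity.

## 3 Theoretical Guarantees

### 3.1 Finite-horizon bounds on regret

The upper bound below is a special case of Theorem B.1. The results of this subsection are proved in Appendix A.

**Theorem 3.1.** *There is a universal constant $C$ such that, for every policy set, every $T\ge1$ and every $\varepsilon\in(0,1]$,*

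$$
\frac{\varepsilon}{32}\min\Big\{T,\sqrt{H(\varepsilon)T/6}\Big\}\ \le\ R_T\ \le\ C\log(2T)\Big(\varepsilon T+\sqrt{H(\varepsilon)\,T\log(2T/\varepsilon)}\Big).
$$

*The lower bound holds for every $\varepsilon>0$.*

Apart from logarithms and the approximation term, the upper bound is the regret of a bandit with $H(\varepsilon)$ arms. The two sides are easiest to compare through the learning time.

**Corollary 3.2.** *There are universal constants $c,C>0$ such that, for every policy set and every $\varepsilon\in(0,1/2]$,*

$$
\frac{H(64\varepsilon)}6\ \le\ T_\varepsilon\ \le\ 1+C\Lambda^3\,\frac{H(c\varepsilon/\Lambda)}{\varepsilon^2},\qquad \Lambda:=\log\frac{2+H(c\varepsilon)}{\varepsilon}.
$$

*The upper bound is read as infinite if $\Lambda=\infty$.*

**Corollary 3.3.** *If $\Theta$ spans a linear space of dimension $d$, then $R_T\le C\sqrt{dT}\log^2(2T)$ for a universal constant $C$.*

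The $d$-armed bandit shows that Corollary 3.3 is optimal up to the logarithmic factor for $T\ge d\ge2$.

**Remark 3.1 (Both ends are attained).** For the $K$-armed bandit and small $\varepsilon$, we have $H(\varepsilon)\le K\log(3/\varepsilon)$ and $T_\varepsilon=\Omega(K/\varepsilon^2)$ (Auer et al., 2002). Remark C.1 gives policy sets with arbitrarily large entropy and $T_\varepsilon=O(H(64\varepsilon))$. Neither power of $\varepsilon$ in Corollary 3.2 can therefore be improved.

### 3.2 Oblivious and i.i.d. losses

All the upper bounds above apply to the two weaker adversaries. For them, the mixture entropy also gives a lower bound, with a smaller exponent. The results of this subsection are proved in Appendix C.

**Theorem 3.4.** *For every policy set and every $\varepsilon\in(0,1/2]$,*

$$
T_\varepsilon^{\rm obl}\ge T_\varepsilon^{\rm iid}\ge\tfrac12\sqrt{\varepsilon^3H(128\varepsilon)}.
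$$

*In each of the three models, the minimax regret is $o(T)$ if and only if $\Theta$ is totally bounded in total variation.*

The next theorem shows that some loss in the exponent is unavoidable.

**Theorem 3.5.** *For every $\varepsilon\in(0,10^{-6}]$ there is a constant $C_\varepsilon$ with the following property. For every integer $k\ge2$, some policy set on $2k^3$ outcomes satisfies*

$$
H(64\varepsilon)\ge\frac{k^3}8,\qquad T_\varepsilon\ge\frac{k^3}{48},\qquad T_\varepsilon^{\rm obl}\le C_\varepsilon k^2\log k.
$$

The policies in this example form $k$ groups. The best loss in a group can be estimated from about $k$ observations, while finding a policy that achieves it takes about $k^2$. Against a fixed loss sequence, the learner can monitor every group and learn in only one at a time. Theorem 3.1 shows that no such saving is possible against an adaptive adversary.

## 4 Discussion

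The entropy of the convex hull determines which policy sets are learnable under mediator feedback. Against adaptive adversaries, it also determines the learning time up to a factor $\varepsilon^{-2}$ and logarithmic terms.

Three questions remain open. First, the factor $\varepsilon^{-2}$ matters at high accuracy, so our bounds do not give the exact regret exponent of every nonparametric class. Second, for oblivious losses we show only that the smallest possible exponent of $H$ lies between $1/2$ and $2/3$. Third, our general learner comes from the minimax theorem, and we do not give an efficient implementation.

# Appendix

## A Proof of results from Section 3.1

### A.1 Proof of Theorem 3.1

The upper bound is Theorem B.1 with $b=2$ and $J=\lceil\log_2(2T)\rceil$.

For the lower bound, take any $P\ge2$ points of $\operatorname{conv}\Theta$ with pairwise distances above $\varepsilon$. If no two such points exist, there is nothing to prove. The adversary draws $\theta$ uniformly from these points and sets

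$$
s=\min\Big\{1,\sqrt{\frac{\log P}{6T}}\Big\},\qquad \bar\theta_t=\mathbb E_t\theta,\qquad a_t(x)=\mathbf 1\{\theta(x)>\bar\theta_t(x)\}.
$$

In round $t$, it draws the losses $\ell_t(x)$ as independent Bernoulli variables with means

$$
\frac12-\frac s2\big(a_t(x)-\mathbb E_ta_t(x)\big).
$$

Given $F_{t-1}$, the pair $(\vartheta_t,X_t)$ is independent of $\theta$. The learner's expected loss is therefore $1/2$. Since $\theta$ and $\bar\theta_t$ have equal total mass,

$$
\mathbb E\langle\theta,\ell_t\rangle=\frac12-\frac s2\,\mathbb E\langle\theta-\bar\theta_t,a_t\rangle=\frac12-\frac s4\,\mathbb E\|\theta-\bar\theta_t\|.
$$

The infimum of the cumulative loss over $\Theta$ is at most its value at $\theta$. Hence the expected regret is at least

$$
\frac s4\sum_{t=1}^T\mathbb E\|\theta-\bar\theta_t\|. \tag{A.1}
$$

The Bernoulli divergence satisfies $\mathrm{kl}(p,1/2)\le4(p-1/2)^2$. Each round thus reveals at most $s^2$ nats about $\theta$, and

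$$
I(\theta;\bar\theta_t)\le s^2T\le\tfrac16\log P.
$$

If $\theta$ and $\bar\theta_t$ were independent, the event $\{\|\theta-\bar\theta_t\|\le\varepsilon/2\}$ would have probability at most $1/P$. Suppose its actual probability were at least $3/4$. Data processing would give

$$
I(\theta;\bar\theta_t)\ge\mathrm{kl}(3/4,1/P)>\tfrac16\log P,
$$

a contradiction. For the last inequality, the divergence exceeds $0.13$ when $P=2$, and exceeds $\frac34\log P-0.57$ when $P\ge3$.

It follows that $\mathbb E\|\theta-\bar\theta_t\|\ge\varepsilon/8$, so (A.1) is at least $s\varepsilon T/32$. Taking the supremum over $P$ proves the claim. ∎

### A.2 Proof of Corollary 3.2

If $T\le H(64\varepsilon)/6$, Theorem 3.1 gives $R_T\ge2\varepsilon T$. This proves the lower bound.

For the upper bound, we first bound $\log T_\varepsilon$. Let $\delta=c_0\varepsilon$ with $c_0\le1$, and put $h=(2+H(\delta))/\delta$. We will take $c\le c_0$, so we may assume $h<\infty$. Apply Theorem B.1 at scale $\delta$ with $J=1$, $b=\lceil h^4\rceil$ and $T=b^2$. Here $r=O(h)$, so $rH(\delta)/b=O(h^{-2})=O(\delta^2)$, and $R_T=O(\delta T)$.

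For a small universal $c_0$, we conclude that $T_\varepsilon\le b^2$. Since $H$ is nonincreasing, there is a universal $C_1$ such that $\log(2T_\varepsilon)\le C_1\Lambda$ for every $c\le c_0$.

If $T_\varepsilon>1$, apply Theorem 3.1 with $T=T_\varepsilon-1$ at scale $c\varepsilon/\Lambda$. For a small universal $c$, its first term is at most $\varepsilon T/2$. Since $R_T>\varepsilon T$,

$$
\frac\varepsilon2\le C_2\Lambda^{3/2}\sqrt{\frac{H(c\varepsilon/\Lambda)}{T}}
$$

for a universal $C_2$. Rearranging gives the result. ∎

### A.3 Proof of Corollary 3.3

The convex hull lies in the unit ball of a $d$-dimensional normed space. Comparing volumes gives $H(\varepsilon)\le d\log(3/\varepsilon)$ for $\varepsilon\le1$. Apply Theorem 3.1 with $\varepsilon=1/T$. ∎

## B General regret guarantee

The general bound lets the pool size grow by any factor $b$ between layers.

**Theorem B.1.** *Let $\varepsilon\in(0,1]$ and suppose that $H=H(\varepsilon)<\infty$. For integers $b\ge2$ and $J\ge1$, put $r=2\lceil\log_2(2b^J/\varepsilon)\rceil+1$. Then*

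$$
R_T\le(J+2)\Big(1542\,\varepsilon T+128\sqrt{brHT}\Big)+T\sqrt{\frac{2rH}{b^J}}.
$$

*Proof.* **Reduction to a finite game.** Replace $\Theta$ by a finite $\varepsilon$-net contained in $\Theta$. This costs at most $\varepsilon T$ in regret. Choose a finite set of outcomes outside which every remaining policy has mass at most $\varepsilon$, and merge all other outcomes into one. The learner records the loss of the merged outcome as zero, and rounds other losses down to multiples of $\varepsilon$.

This lowers each policy's loss by between $0$ and $2\varepsilon$ per round, so the total cost of the reduction is at most $3\varepsilon T$. Neither taking a subset nor merging outcomes increases $H$.

An adversary in the original game induces a randomized adversary in the finite game, since it can itself draw the identity of a merged outcome. Both players now have finitely many deterministic strategies. By the minimax theorem and Lemma 2.1, it suffices to bound (2.1) for an arbitrary distribution over adversaries.

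**Construction of the layers.** For $j=0,\dots,J$, apply Lemma 2.3 to $\theta^*$ with $L=b^j$, using independent auxiliary randomness. Call the results $\hat\theta_j$ and $m_j$. Let $v_j=(\hat\theta_j-m_j)_+$, and let $w_j$ be obtained by clipping $v_j$ coordinatewise to the interval

$$
\big[(\theta^*-2m_j)_+,\ \theta^*\big].
$$

The map $y\mapsto(y-m_j)_+$ is $1$-Lipschitz and sends $[\theta^*-m_j,\theta^*+m_j]$ onto this interval. Therefore

$$
|v_j-w_j|\le(|\hat\theta_j-\theta^*|-m_j)_+,\qquad \mathbb E\|v_j-w_j\|\le257\varepsilon.
$$

Set also $w_{-1}=\theta^*$, $v_{-1}=q(\theta^*)$ and $m_{-1}=0$. With $u_j=w_{j-1}-w_j$, we have

$$
\theta^*=\sum_{j=0}^Ju_j+w_J. \tag{B.1}
$$

**Controlling the layers $u_j$.** Put $M_j=2(m_{j-1}+m_j)$. The clipping ensures that $|u_j|\le\theta^*$ and $|u_j|\le M_j$. Let $z_j$ be $v_{j-1}-v_j$ clipped to $[-M_j,M_j]$. Then

$$
\mathbb E\|u_j-z_j\|\le514\varepsilon,\qquad \|M_j\|\le256\,b^j.
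$$

Since $v_{j-1}$ and $v_j$ are conditionally independent given $\theta^*$,

$$
I(\theta^*;z_j)\le I(\theta^*;v_{j-1})+I(\theta^*;v_j)\le2rH\,b^{1-j}.
$$

For $j=0$, this uses $I(\theta^*;q(\theta^*))\le H$. Lemma 2.2 now gives

$$
\mathbb E\sum_t\langle u_j,g_t\rangle\le1542\,\varepsilon T+128\sqrt{brHT}. \tag{B.2}
$$

**Controlling the remainder $w_J$.** Let $z$ be a point of the $\ell_1$ unit ball nearest to $v_J$, chosen as a function of $v_J$. Since $\|w_J\|\le1$, we have $\mathbb E\|w_J-z\|\le514\varepsilon$.

The variable $\langle z,g_t\rangle$ lies in $[-1,1]$. It would have mean zero if $z$ and $g_t$ were independent, because $\mathbb Eg_t=0$. By Pinsker's inequality and data processing,

$$
\mathbb E\langle w_J,g_t\rangle\le514\varepsilon+\sqrt{2I(z;g_t)}\le514\varepsilon+\sqrt{2rH/b^J}. \tag{B.3}
$$

Substitute (B.1) into (2.1), apply (B.2) and (B.3), and add the reduction cost $3\varepsilon T$. ∎

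### B.1 Supporting lemmas and their proofs

**Proof of Lemma 2.1.** Let $A$ denote the randomly chosen deterministic adversary. Given a history, the posterior of $A$ is its prior conditioned on consistency with that history. This posterior does not depend on the learner's strategy.

Define the learner by backward induction. Fix a history $h$ of length $t-1$ that is consistent with some adversary in the support, and suppose play after round $t$ has been specified. For policies $\theta$ and $\theta'$, let $Q(\theta,\theta')$ be the probability that $\theta^*=\theta'$ when the game continues from $h$ with $\vartheta_t=\theta$.

The matrix $Q$ is stochastic, so it has a stationary distribution $\pi$. Draw $\vartheta_t$ from $\pi$ using fresh randomness. The conditional law of $\theta^*$ given $h$ is then $\pi Q=\pi$, as required.

Put $\mu_t=\mathbb E_t\theta^*$. Given $(A,F_{t-1})$, the loss $\ell_t$ is fixed and $X_t\sim\mu_t$. Hence

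$$
\mathbb E\langle\vartheta_t,\ell_t\rangle=\mathbb E\langle\mu_t,\mathbb E_t\ell_t\rangle=\mathbb E\langle\theta^*,\mathbb E_t\ell_t\rangle,
$$

which proves (2.1). ∎

**Proof of Lemma 2.2.** Keep the notation $A$ and $\mu_t$, and define

$$
G_t=\{x:\mathbb E_t|z(x)|<2\mu_t(x)\}.
$$

Since $|u|\le\theta^*$, we have $\mathbb E_t|z|\le\mu_t+\mathbb E_t|u-z|$. Outside $G_t$, this implies $\mathbb E_t|z|\le2\,\mathbb E_t|u-z|$. Consequently,

$$
\mathbb E\langle u,g_t\rangle\le3\delta+\mathbb E\langle z\mathbf 1_{G_t},g_t\rangle. \tag{B.4}
$$

Because $z$ may depend on the outcome $X_t$, we compare three laws. Given $F_{t-1}$, draw $X'\sim\mu_t$ and draw $z'$ from the conditional law of $z$, independently of everything else. Let $P$, $P'$ and $P''$ be the respective laws of

$$
(F_{t-1},z,X_t,g_t(X_t)),\qquad(F_{t-1},z,X',g_t(X')),\qquad(F_{t-1},z',X_t,g_t(X_t)).
$$

Given $(A,F_{t-1})$, the vector $g_t$ is fixed and $X_t\sim\mu_t$. Also, $g_t(X_t)$ is a function of $F_t$. Data processing therefore gives

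$$
\mathrm{KL}(P\|P')\le\alpha_t:=I(z;X_t\mid A,F_{t-1}),\qquad \mathrm{KL}(P\|P'')\le\beta_t:=I(z;F_t\mid F_{t-1}).
$$

By the chain rule, both $\sum_t\alpha_t$ and $\sum_t\beta_t$ are at most $I(z;A,F_T)=I(z;\theta^*)$.

Consider the function $\phi(F_{t-1},z,x,y)=y\,z(x)/\mu_t(x)$ for $x\in G_t$, set to zero otherwise. Its mean under $P'$ is $\mathbb E\langle z\mathbf 1_{G_t},g_t\rangle$. Its mean under $P''$ is $\mathbb E\langle\mathbf 1_{G_t}\mathbb E_tz,\mathbb E_tg_t\rangle=0$.

Under both $P'$ and $P''$, the second and third entries are conditionally independent given the first. So under either law, the second moment of $\phi$ is at most

$$
\mathbb E\sum_{x\in G_t}\frac{\mathbb E_t[z(x)^2]}{\mu_t(x)}\le\mathbb E\sum_{x\in G_t}M(x)\frac{\mathbb E_t|z(x)|}{\mu_t(x)}\le2\|M\|.
$$

The Hellinger distance $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ satisfies $\mathsf h^2\le\mathrm{KL}$. Cauchy–Schwarz and the triangle inequality yield

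$$
\mathbb E_{P'}\phi-\mathbb E_{P''}\phi\le\mathsf h(P',P'')\Big(\sqrt{\mathbb E_{P'}\phi^2}+\sqrt{\mathbb E_{P''}\phi^2}\Big)\le2\sqrt{2\|M\|}\,\big(\sqrt{\alpha_t}+\sqrt{\beta_t}\big).
$$

Insert this in (B.4), sum over $t$, and apply Cauchy–Schwarz once more. ∎

**Proof of Lemma 2.3.** Write $\theta_1=\theta$. The policies $\theta_1,\dots,\theta_L$ are independent and $Y$ is symmetric in them, so

$$
L\,I(\theta;Y)\le I(\theta_1,\dots,\theta_L;Y)\le H(\varepsilon).
$$

The $r$ repetitions are conditionally independent given $\theta$. This proves the information bound.

Next define

$$
W=\sum_{i=2}^L\theta_i,\qquad E=|Y-\theta-W|,\qquad \mu=\mathbb E\theta,\qquad e=\mathbb EE,\qquad m=32(L\mu+e).
$$

The quantizer guarantees $\|e\|\le L\varepsilon$, so $\|m\|\le64L$.

For the error bound, fix one coordinate and omit it from the notation. For $s\ge0$, put

$$
\psi_s(\theta)=\mathbb P(|Y-\theta|>m+s\mid\theta),\qquad \pi_s(\theta)=\mathbb P(E>32e+s\mid\theta),\qquad p_s=\mathbb E\pi_s(\theta).
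$$

We have $|Y-\theta|\le W+E$, and $W$ is independent of $\theta$. Markov's inequality gives

$$
\psi_s\le\tfrac1{32}+\pi_s,\qquad p_s\le\tfrac1{32}.
$$

The indicator of $\{E>32e+s\}$ is symmetric in $\theta_1,\dots,\theta_L$. After centering, its conditional expectations given the individual $\theta_i$ are the orthogonal variables $\pi_s(\theta_i)-p_s$. Bessel's inequality gives $L\operatorname{Var}(\pi_s)\le p_s$. By Chebyshev's inequality,

$$
\mathbb P(\psi_s>1/8)\le\mathbb P(\pi_s-p_s>1/16)\le256\,p_s/L.
$$

If the median differs from $\theta$ by more than $m+s$, then at least $n+1$ repetitions do. When $\psi_s\le1/8$, the conditional probability of this is at most

$$
\binom{2n+1}{n+1}\psi_s^{\,n+1}\le4^n\psi_s^{\,n+1}\le2^{-n}\psi_s.
$$

Thus

$$
\mathbb P(|\hat\theta-\theta|>m+s)\le256\,p_s/L+2^{-n}\,\mathbb E\psi_s.
$$

Integrate over $s\ge0$, using $\int p_s\,ds\le e$ and $\int\mathbb E\psi_s\,ds\le L\mu+e$. Summing over coordinates gives

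$$
\mathbb E\big\|(|\hat\theta-\theta|-m)_+\big\|\le256\varepsilon+2^{-n}\cdot2L\le257\varepsilon.\qquad∎
$$

## C Oblivious and I.I.D. Losses

### C.1 Proof of Theorem 3.4

Assume that $T=T_\varepsilon^{\rm iid}$ is finite, and put $\eta=2\varepsilon$. Fix a learner whose regret is at most $\eta T$ under all i.i.d. losses. We use it to compress an arbitrary point of $\operatorname{conv}\Theta$.

**An approximate envelope.** Let $\bar\mu$ be the expected average of the policies played when all losses equal one. Let $\mu$ be the equal mixture of $\bar\mu$ and any distribution with full support, and set $B=4T/\eta$.

For $p\in\operatorname{conv}\Theta$, let $D=\{x:p(x)>B\mu(x)\}$. Then $\mu(D)\le1/B$, so $T\bar\mu(D)\le\eta/2\le1/2$. With probability at least $1/2$, the run on constant losses never observes an outcome in $D$.

Now change the loss to zero on $D$. The two runs can be coupled to agree until an outcome in $D$ appears. Put $\gamma=\sup_{\theta\in\Theta}\theta(D)$. The regret in each round of the new run is $\gamma-\vartheta_t(D)\ge0$. Restricting to the event that $D$ is never observed gives

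$$
\eta T\ge T\gamma/2-T\bar\mu(D).
$$

Hence $\gamma\le3\eta$. Since $p(D)\le\gamma$, we obtain

$$
\|(p-B\mu)_+\|\le3\eta\qquad\text{for every }p\in\operatorname{conv}\Theta. \tag{C.1}
$$

**Compression by repeated runs.** We run the Frank–Wolfe method (see Jaggi, 2013), with the learner as its linear optimization oracle. Define

$$
\Phi(u)=\sum_x\sqrt{u(x)^2+\eta^2\mu(x)^2}.
$$

This function is convex and $1$-Lipschitz in $\ell_1$, with $\Phi(u)\ge\|u\|$ and $\Phi(0)=\eta$. Its second derivative in coordinate $x$ is at most $1/(\eta\mu(x))$.

Fix $p_0\in\Theta$, and let $p\in\operatorname{conv}\Theta$ be the target. At step $i\ge0$, put $g_i=\nabla\Phi(p_i-p)$. Run the learner afresh on i.i.d. Bernoulli losses with mean vector $(1+g_i)/2$, and let $y_i$ be the average of the policies it plays. Its guarantee gives $\mathbb E[\langle g_i,y_i-p\rangle\mid p_i]\le2\eta$. Set

$$
p_{i+1}=p_i+s_i(y_i-p_i),\qquad s_i=\frac2{i+2}.
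$$

Let $v=\min(y_i,B\mu)-\min(p_i,B\mu)$. Then $|v|\le B\mu$ and $\|v\|\le2$. By (C.1), $\|y_i-p_i-v\|\le6\eta$. Apply Taylor's theorem in the direction $v$, and use the Lipschitz property for the remainder:

$$
\Phi(p_{i+1}-p)\le\Phi(p_i-p)+s_i\langle g_i,y_i-p_i\rangle+12s_i\eta+s_i^2B/\eta.
$$

Convexity gives $\langle g_i,p_i-p\rangle\ge\Phi(p_i-p)-\eta$. Thus $a_i=\mathbb E\Phi(p_i-p)-15\eta$ satisfies

$$
a_{i+1}\le(1-s_i)a_i+s_i^2B/\eta.
$$

By induction, $a_i\le4B/(\eta(i+2))$ for $i\ge1$. After $n=\lceil4B/\eta^2\rceil\le17T/\eta^3$ steps, we have $\mathbb E\|p_n-p\|\le16\eta$. In particular, $\|p_n-p\|\le32\eta$ with probability at least $1/2$.

**Counting descriptions.** Let $\omega$ collect the learner's random seeds and the uniform variables used to draw outcomes in all $n$ runs. Its law does not depend on $p$. Given $\omega$, the point $p_n$ is determined by the $nT$ observed loss bits. It therefore belongs to a list of at most $2^{nT}$ points that depends only on $\omega$.

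Take $P$ targets with pairwise distances above $64\eta$. Each is within $32\eta$ of the list with probability at least $1/2$. No point of the list is that close to two targets, so $P/2\le2^{nT}$. Consequently,

$$
H(128\varepsilon)=H(64\eta)\le(nT+1)\log2\le13T^2/\eta^3\le2T^2/\varepsilon^3,
$$

which implies the stated bound.

**Learnability.** If the regret is $o(T)$ in any of the three models, then $T_\varepsilon^{\rm iid}$ is finite for every $\varepsilon$. So $H$ is finite at every scale, and $\Theta$ is totally bounded.

Conversely, the convex hull of a totally bounded set is totally bounded. Theorem B.1 with $J=1$ then gives

$$
\limsup_{T\to\infty}R_T/T\le4626\,\varepsilon+\sqrt{2rH(\varepsilon)/b}.
$$

Let $b\to\infty$, and then $\varepsilon\to0$. ∎

### C.2 Proof of Theorem 3.5

**The policy set.** Put $d=k^2$ and $\rho=\sqrt{\varepsilon/5}$. On $\mathbb R^d$, use the inner product $(u,v)=d^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|_*$. Let

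$$
U=\{u\in[-1/2,1/2]^d:\|u\|_*\le\rho\}.
$$

The outcomes are the triples $(j,i,\sigma)\in[k]\times[d]\times\{-1,1\}$. For $j\in[k]$ and $u\in U$, the policy $\theta_{j,u}$ gives mass $(1+\sigma u_i)/(2d)$ to $(j,i,\sigma)$, and no mass to the other groups.

The Gilbert–Varshamov bound gives at least $e^{kd/8}$ vectors $(u^1,\dots,u^k)\in\{-\rho,\rho\}^{kd}$ that pairwise differ in at least a quarter of their coordinates. The corresponding mixtures $k^{-1}\sum_j\theta_{j,u^j}$ have pairwise distances at least $\rho/2$. Hence

$$
H(\rho/3)\ge kd/8. \tag{C.2}
$$

Since $64\varepsilon\le\rho/3$, the first two claims follow from (C.2) and Corollary 3.2.

**The best loss in a group.** Fix an oblivious loss sequence. We can write

$$
\langle\theta_{j,u},\ell_t\rangle=\beta_{t,j}+(u,f_{t,j}),
$$

where $\beta_{t,j}$ is the average loss over group $j$, and

$$
f_{t,j}(i)=\tfrac12\big(\ell_t(j,i,1)-\ell_t(j,i,-1)\big)\in[-\tfrac12,\tfrac12].
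$$

Divide time into $L$ blocks of length $n$. Within a block, denote time averages by bars, and set

$$
V_j=\bar\beta_j+\min_{u\in U}(u,\bar f_j),\qquad W_j=\bar\beta_j-\rho\|\bar f_j\|_*.
$$

Then

$$
W_j\le V_j\le W_j+\rho^2. \tag{C.3}
$$

The first inequality is Cauchy–Schwarz. For the second, take $u=-\rho\bar f_j/\|\bar f_j\|_*$ if $\|\bar f_j\|_*\ge\rho$, and $u=0$ otherwise.

**The learner.** At the start of each block, draw a group $\hat\jmath$ by exponential weights, using the estimates $\hat W_j$ from earlier blocks that are defined below. Each round is independently a *probe* with probability $\alpha=\varepsilon/5$. In a probe, play $\theta_{j,0}$ for a uniformly random $j$.

In the other rounds, play $\theta_{\hat\jmath,u_t}$. Here $u_t$ follows projected online gradient descent on $U$, restarted at zero in each block. After outcome $(\hat\jmath,i,\sigma)$, the gradient estimate is

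$$
\hat g_t=\frac{d\,\sigma\,\ell_t(X_t)}{1+\sigma u_{t,i}}\,\mathbf e_i.
$$

It is conditionally unbiased for $f_{t,\hat\jmath}$, and $\|\hat g_t\|_*\le2\sqrt d$. With step size $\rho/(2\sqrt{dn})$, gradient descent has regret at most $2\rho\sqrt{dn}$ on these estimates (Zinkevich, 2003). Given $\hat\jmath$, the expected average loss in the block is therefore at most

$$
V_{\hat\jmath}+\alpha+2\rho\sqrt{d/n}. \tag{C.4}
$$

**Estimating $W_j$.** Fix a group and omit its index. If round $t$ probes this group and observes $(i,\sigma)$, put

$$
\hat\beta_t=\frac k\alpha\,\ell_t(X_t),\qquad \hat f_t=\frac k\alpha\,d\,\sigma\,\ell_t(X_t)\,\mathbf e_i.
$$

Otherwise set both to zero. These estimates are unbiased. They are independent across rounds because the losses are fixed.

Let $m=\alpha n/k$. The block average $\hat\beta$ has variance at most $1/m$. The errors $\xi_t=\hat f_t-f_t$ satisfy, for every fixed $v$,

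$$
\mathbb E(\xi_t,v)^2\le\frac k\alpha\|v\|_*^2,\qquad \mathbb E\|\xi_t\|_*^2\le\frac{kd}\alpha.
$$

Define $\hat Q=n^{-2}\sum_{s\ne t}(\hat f_s,\hat f_t)$, with both indices in the block. Then

$$
\hat Q-\|\bar f\|_*^2=-\frac1{n^2}\sum_t\|f_t\|_*^2+\frac2{n^2}\sum_t\Big(\xi_t,\sum_{s\ne t}f_s\Big)+\frac2{n^2}\sum_{s<t}(\xi_s,\xi_t).
$$

The three terms are orthogonal, with second moments at most $1/(16n^2)$, $1/m$ and $2d/m^2$. Let $\hat W$ be $\hat\beta-\rho\,(\hat Q_+)^{1/2}$ clipped to $[-1,1]$. Using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we obtain

$$
\mathbb E|\hat W-W|\le\Delta:=m^{-1/2}+\Big(\frac2m+\frac{2d}{m^2}\Big)^{1/4}. \tag{C.5}
$$

**Combining the blocks.** On losses in $[-1,1]$, suitably tuned exponential weights has regret at most $\sqrt{2L\log k}$ over $L$ blocks (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Its weights in a block are independent of that block's estimates. Also, any fixed policy of group $j$ has average loss at least $W_j$ in each block. By (C.3)–(C.5), for $T=Ln$,

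$$
\frac{R_T^{\rm obl}}T\le\rho^2+\alpha+2\rho\sqrt{d/n}+2\Delta+\sqrt{\frac{2\log k}L}.
$$

The first two terms each equal $\varepsilon/5$. Take $n=ak^2$, so that $d/n=1/a$, $m=\alpha ak$ and $d/m^2=(\alpha a)^{-2}$. For an integer $a$ depending only on $\varepsilon$, the third and fourth terms are each at most $\varepsilon/5$. The last is at most $\varepsilon/5$ when $L=\lceil50\varepsilon^{-2}\log k\rceil$. Hence $T_\varepsilon^{\rm obl}\le Ln\le C_\varepsilon k^2\log k$. ∎

**Remark C.1.** Take a single group, with arbitrary $d$ and $\rho=192\varepsilon\le1/2$, and run gradient descent without probes. The errors $\hat g_t-f_t$ are martingale differences even against an adaptive adversary, so

$$
R_T\le2\rho\sqrt{dT}+\rho\,\mathbb E\Big\|\sum_t(\hat g_t-f_t)\Big\|_*\le4\rho\sqrt{dT}.
$$

Thus $T_\varepsilon\le768^2d$, while the argument for (C.2) gives $H(64\varepsilon)\ge d/8$. The lower bound of Corollary 3.2 is attained up to a universal constant.
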